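# A Short Proof of Privacy Amplification by Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy iterative algorithm that publishes only its last iterate can be much more private than its individual steps. Feldman, Mironov, Talwar and Thakurta proved this for contractive iterations. Their proof and its later simplifications compare two executions that are separated by a random displacement, and each builds a tool to handle that displacement. We show that no such tool is needed. When the induction removes the first step instead of the last, the displacement is a fixed vector, and the inductive step is one application of the ordinary composition rule.

We obtain the theorem in full: for Banach spaces, arbitrary noise distributions, maps that may differ at every step, all Rényi orders $1\le\alpha\le\infty$, and any final shift. The bound on the shifted divergence, which drives the original induction, turns out to be a short corollary of the unshifted bound.

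## 1 Introduction

Differential privacy [DMNS06] limits how well the outputs of an algorithm on two neighboring datasets can be told apart. Its basic accounting tool is *composition*: when private steps are run one after another, their costs add. *Amplification* theorems describe situations where the whole algorithm costs less than this accounting suggests.

Amplification by iteration, due to Feldman, Mironov, Talwar and Thakurta [FMTT18], is one such theorem, and it underlies many analyses of noisy gradient descent. It is stated in terms of the Rényi divergence $\mathrm D_\alpha$. Its best-known case is the following; the general statement is Theorem 8.

**Theorem 1 (Informal).** *Run the iteration $X_t=\psi_t(X_{t-1})+Z_t$ in $\mathbb R^d$, with 1-Lipschitz maps $\psi_t$ and independent noise $Z_t\sim\mathcal N(0,\sigma^2\mathbb I_d)$, from two points at distance at most $\Delta$. After $T$ steps the two outputs satisfy*
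$$\mathrm D_\alpha(X_T\,\|\,X'_T)\le\frac{\alpha\Delta^2}{2T\sigma^2}.$$

This work derives the theorem directly from composition. For Theorem 1 the argument is as follows. After the first map, the two executions differ by a fixed vector of length at most $\Delta$. Cut off a $1/T$ fraction of this vector. The first noise hides that piece at cost $\kappa=\alpha\Delta^2/(2T^2\sigma^2)$. The remaining piece is a fixed offset between the starting points of a $(T-1)$-step iteration, so by induction it costs $(T-1)\kappa$. Composition adds the two costs and gives $T\kappa$.

**Why the order matters.** An induction that removes the last step must describe how two *random* states are related just before that step. This calls for a coupling of the states, and for a divergence inequality that tolerates a shift correlated with the state. Before the first step there are only two points. Our induction hypothesis is therefore an ordinary Rényi bound for pairs of starting points.

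**The final shift.** The general theorem also bounds a *shifted* divergence, in which one output may be moved by a bounded distance before the comparison. We reduce this to the unshifted bound by switching from one sequence of maps to the other part of the way through.

**Organization.** We discuss earlier proofs next and fix notation in Section 2. Section 3 contains the proof, and Section 4 recovers the Gaussian bounds. The one fact about divergences that the proof relies on is the standard composition rule, which is proved in Appendix A.

### 1.1 Related Work

The original proof [FMTT18, Lemmas 20 and 21, Theorem 22] uses the shifted divergence as a potential. It needs one lemma for contractions and another for noise, the latter proved by a computation with conditional densities followed by a truncation argument. Balle, Barthe, Gaboardi and Geumlek [BBGG19] replace the potential by explicit couplings and transport kernels. Altschuler and Chewi [AC23] prove a shifted composition rule, from gluing, composition and convexity, and apply it to an auxiliary process. That process is a discrete analogue of the coupling of Arnaudon, Thalmaier and Wang [ATW06].

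The closest work, and the simplest earlier proof we know, is the shifted interpolation of Bok, Su and Altschuler [BSA24, §3.2], stated for Gaussian noise and tradeoff functions. It constructs a third process that is steered toward one of the executions and bounds their distance along every sample path. It then extends the composition step to shifts that depend on both trajectories. Our Lemma 7 needs none of these three steps. Table 1 summarizes the comparison.

| Proof | Auxiliary object | Displacement | Inequality applied at each step |
|---|---|---|---|
| [FMTT18] | shifted divergence | random | shift-reduction and contraction lemmas |
| [BBGG19] | transport kernels | random | composition along a coupling |
| [AC23] | interpolating process | random | shifted composition rule |
| [BSA24] | interpolating process | random | geometrically aware composition |
| This work | none | fixed vector | ordinary composition |

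*Table 1: What each proof uses to reach an unshifted bound. For the shifted bound of [FMTT18] we add one hybrid iteration and no further divergence inequality.*

Several ingredients of our proof are borrowed. Paying for part of a displacement now and deferring the rest is the idea of [FMTT18], and unrolling our recursion would produce the interpolating process of [BSA24]. Induction on the first step is familiar from Markov chains and from proofs of composition theorems (e.g., [HBBW22]). Convex combinations of the two updates appear in [BSA24], where they are evaluated on different trajectories; our hybrid evaluates both at the same point. The distance estimate for the hybrid is the usual stability recursion [HRS16]. To our knowledge, two observations are new: first-step induction reduces this theorem to ordinary composition, and the shifted statement follows from the unshifted one.

Other work extends the theorem to different initializations [AT22] and to maps with a general modulus of continuity [BFG25]. Contraction coefficients yield last-iterate bounds of a different form [ADC20].

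## 2 Preliminaries

### 2.1 Divergences

Throughout, $(\mathcal Z,\|\cdot\|)$ is a Banach space, $\alpha\in[1,\infty]$ is fixed, and $0/0=0$. Random vectors are Borel and, as usual, separably valued, so that their sums are measurable. Finitely many such vectors lie in a separable closed subspace invariant under any given finite set of continuous maps. We may therefore take $\mathcal Z$ to be separable. A divergence between random vectors means the divergence between their laws.

**Definition 2 (Rényi divergence; see [EH14]).** If $\mu$ has density $p$ with respect to $\nu$, then for $1<\alpha<\infty$,
$$\mathrm D_\alpha(\mu\,\|\,\nu)\doteq\frac1{\alpha-1}\ln\int p^\alpha\,d\nu .$$
The limiting orders are $\mathrm D_1\doteq\int p\ln p\,d\nu$ and $\mathrm D_\infty\doteq\ln\operatorname{ess\,sup}_\nu p$. If there is no density, the divergence is $\infty$.

**Definition 3 (Shifted divergence [FMTT18]).** For $z\ge0$,
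$$\mathrm D^{(z)}_\alpha(\mu\,\|\,\nu)\doteq\inf_{\mu':\,W_\infty(\mu,\mu')\le z}\mathrm D_\alpha(\mu'\,\|\,\nu),$$
where $W_\infty(\mu,\mu')$ is the infimum of $\operatorname{ess\,sup}\|X-Y\|$ over jointly distributed $X\sim\mu$ and $Y\sim\mu'$.

We need this definition only to state the main theorem.

**Definition 4 (Cost of a translation [FMTT18]).** For $Z\sim\zeta$ and $a\ge0$,
$$R_\alpha(\zeta,a)\doteq\sup_{\|u\|\le a}\mathrm D_\alpha(Z+u\,\|\,Z).$$

### 2.2 Composition

A *randomized map* is a Markov kernel on $\mathcal Z$; its randomness is independent of its input. The following is the composition rule for Rényi differential privacy [Mir17, Proposition 1], with the first output discarded. It involves neither the norm nor the linear structure of $\mathcal Z$. Appendix A gives the proof.

**Proposition 5 (Composition).** *For random vectors $W,W'$ and randomized maps $K,K'$,*
$$\mathrm D_\alpha\big(K(W)\,\|\,K'(W')\big)\le \mathrm D_\alpha(W\,\|\,W')+\sup_{w}\mathrm D_\alpha\big(K(w)\,\|\,K'(w)\big).$$

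### 2.3 Noisy Iterations

**Definition 6 (Noisy iteration).** Measurable maps $\psi_1,\dots,\psi_T\colon\mathcal Z\to\mathcal Z$, noise distributions $\zeta_1,\dots,\zeta_T$ and a random initial state $X_0$ define the iteration
$$X_t\doteq\psi_t(X_{t-1})+Z_t,\qquad Z_t\sim\zeta_t,$$
where $X_0,Z_1,\dots,Z_T$ are independent. The iteration is *contractive* if every $\psi_t$ is 1-Lipschitz.

We write $M_t$ for the randomized map that performs steps $t+1,\dots,T$. Thus
$$M_T(x)=x,\qquad M_{t-1}(x)=M_t\big(\psi_t(x)+Z_t\big),\qquad X_T=M_0(X_0).$$
Primes refer to a second iteration with maps $\psi'_t$ and the same noise distributions.

## 3 Removing the First Step

We first compare two iterations started at fixed points, and then deduce the main theorem.

### 3.1 The First-Step Lemma

In the lemma, $a_t$ is the distance hidden by the noise of step $t$, and $r_t$ is the distance left to later steps.

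**Lemma 7 (First-Step Lemma).** *Let $a_1,\dots,a_T$ and $r_0,\dots,r_T$ be nonnegative reals with $r_T=0$. Suppose that for all $1\le t\le T$ and $x,x'\in\mathcal Z$,*
$$\|x-x'\|\le r_{t-1}\quad\Longrightarrow\quad\|\psi_t(x)-\psi'_t(x')\|\le a_t+r_t. \tag{1}$$
*Then, whenever $\|x-x'\|\le r_0$,*
$$\mathrm D_\alpha\big(M_0(x)\,\|\,M'_0(x')\big)\le\sum_{t=1}^T R_\alpha(\zeta_t,a_t).$$

*Proof.* Let $\varepsilon_t\doteq\sup_{\|x-x'\|\le r_t}\mathrm D_\alpha(M_t(x)\,\|\,M'_t(x'))$. Since $\varepsilon_T=0$, it suffices to show that $\varepsilon_{t-1}\le R_\alpha(\zeta_t,a_t)+\varepsilon_t$.

Fix $x,x'$ with $\|x-x'\|\le r_{t-1}$. By (1), cutting the vector $\psi_t(x)-\psi'_t(x')$ in the ratio $a_t:r_t$ writes it as $u+v$ with $\|u\|\le a_t$ and $\|v\|\le r_t$. Put $W\doteq\psi'_t(x')+Z_t$, so that
$$M_{t-1}(x)=M_t(W+u+v),\qquad M'_{t-1}(x')=M'_t(W).$$
Apply Proposition 5 to the inputs $W+u$ and $W$, and the maps $M_t(\,\cdot+v)$ and $M'_t$:
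$$
\begin{aligned}
\mathrm D_\alpha\big(M_{t-1}(x)\,\|\,M'_{t-1}(x')\big)
&\le \mathrm D_\alpha(W+u\,\|\,W)+\sup_w\mathrm D_\alpha\big(M_t(w+v)\,\|\,M'_t(w)\big)\\
&\le R_\alpha(\zeta_t,a_t)+\varepsilon_t .
\end{aligned}
$$
The last line holds because $W$ is a translate of $Z_t$, $\|u\|\le a_t$ and $\|v\|\le r_t$. ∎

Composition charges here for revealing $W+u$, whereas the true iterate is $W+u+v$. This is how it can give a smaller bound than the cost of publishing the iterates.

### 3.2 Amplification by Iteration

We can now prove the main theorem of [FMTT18].

**Theorem 8 ([FMTT18, Theorem 22]).** *Let $X_T$ and $X'_T$ be the outputs of contractive noisy iterations with maps $\{\psi_t\}$ and $\{\psi'_t\}$, the same initial state $X_0$, and the same noise distributions $\{\zeta_t\}$. Let $s_t\ge\sup_x\|\psi_t(x)-\psi'_t(x)\|$ and $a_t\ge0$ be reals such that $z_t\doteq\sum_{i\le t}(s_i-a_i)\ge0$ for every $t$. Then*
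$$\mathrm D^{(z_T)}_\alpha(X_T\,\|\,X'_T)\le\sum_{t=1}^TR_\alpha(\zeta_t,a_t).$$
*When $z_T=0$, the same bound holds for $\mathrm D_\alpha(X_T\,\|\,X'_T)$.*

*Proof.* Suppose first that $z_T=0$. If $\|x-x'\|\le z_{t-1}$, then
$$\|\psi_t(x)-\psi'_t(x')\|\le z_{t-1}+s_t=a_t+z_t.$$
So Lemma 7, with $r_t=z_t$, gives the bound for each fixed common starting point. Proposition 5 with $W=W'=X_0$ extends it to a random one.

For general $z_T$, let $A\doteq\sum_{t\le T}a_t$. Define numbers $b_t\in[0,s_t]$ and hybrid maps $\varphi_t$ by
$$\sum_{i\le t}b_i=\min\Big\{\sum_{i\le t}s_i,\;A\Big\},\qquad \varphi_t\doteq\frac{b_t}{s_t}\,\psi_t+\Big(1-\frac{b_t}{s_t}\Big)\psi'_t .$$
Each $\varphi_t$ is 1-Lipschitz, and is pointwise within $b_t$ of $\psi'_t$ and within $s_t-b_t$ of $\psi_t$. Let $Y_t$ be the iteration with maps $\varphi_t$, run with the same $X_0,Z_1,\dots,Z_T$ as $X_t$.

The sums $\sum_{i\le t}(b_i-a_i)=\min\{z_t,\sum_{i>t}a_i\}$ are nonnegative and vanish at $t=T$. The first case therefore gives
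$$\mathrm D_\alpha(Y_T\,\|\,X'_T)\le\sum_{t=1}^T R_\alpha(\zeta_t,a_t).$$
Also $\|X_t-Y_t\|\le\|X_{t-1}-Y_{t-1}\|+s_t-b_t$, so $\|X_T-Y_T\|\le\sum_t s_t-A=z_T$. Hence the law of $Y_T$ is an admissible $\mu'$ in Definition 3. ∎

The statement in [FMTT18] formally admits two degenerate cases, and both are covered. If some $s_t$ is infinite, then $z_T=\infty$ and the left side is $0$. If some $a_t$ is negative, then $R_\alpha(\zeta_t,a_t)$ is not defined there. Whatever nonnegative value it is given, the bound follows on replacing $(s_t,a_t)$ by $(s_t-a_t,0)$, which changes no $z_i$.

## 4 Applications

The guarantees for noisy stochastic gradient descent in [FMTT18], and the optimization results built on them, invoke Theorem 8 only with $z_T=0$. They can thus be obtained without defining a Wasserstein distance or a shifted divergence.

Lemma 7 asks nothing of the maps beyond (1), so it also covers different starting points and maps that are not 1-Lipschitz. As an example we recover a known bound (cf. [AC23, Theorem 3.2]), whose case $c=1$ is Theorem 1.

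**Corollary 9.** *In Euclidean $\mathbb R^d$, let every $\psi_t$ be $c$-Lipschitz with $c>0$, and let $\zeta_t=\mathcal N(0,\sigma^2\mathbb I_d)$. Then*
$$\mathrm D_\alpha\big(M_0(x)\,\|\,M_0(x')\big)\le\frac{\alpha\|x-x'\|^2}{2\sigma^2G},\qquad G\doteq\sum_{t=1}^Tc^{-2t}.$$

*Proof.* Let $\Delta\doteq\|x-x'\|$. Apply Lemma 7 with $\psi'_t=\psi_t$ and
$$a_t=\frac{\Delta c^{-t}}{G},\qquad r_t=\frac{\Delta c^{t}}{G}\sum_{i=t+1}^{T}c^{-2i}.$$
Here $r_0=\Delta$, $r_T=0$ and $c\,r_{t-1}=a_t+r_t$, which gives (1). Finally, $R_\alpha(\zeta_t,a)=\alpha a^2/(2\sigma^2)$ for Gaussian noise [EH14], and $\sum_ta_t^2=\Delta^2/G$. ∎

## A Proof of the Composition Rule

We include the standard argument so that Theorem 8 is proved from the definitions.

*Proof of Proposition 5.* Let $\varepsilon_1$ and $\varepsilon_2$ be the two terms on the right, and assume both are finite. Then the law of $W$ has a density $p$ with respect to that of $W'$. Likewise, the law of $K(w)$ has a density $k(w,\cdot)$ with respect to that of $K'(w)$. Densities between kernels on a countably generated $\sigma$-algebra can be chosen jointly measurable [Çın11, Ch. V, §4], and we choose $k$ in this way.

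Put $Y\doteq K'(W')$, $P\doteq p(W')$ and $Q\doteq k(W',Y)$. The law of $(W,K(W))$ has density $p(w)k(w,y)$ with respect to that of $(W',Y)$. So the likelihood ratio of $K(W)$ to $K'(W')$, evaluated at $Y$, is $L\doteq\mathbb E[PQ\mid Y]$.

For $1<\alpha<\infty$, Jensen's inequality gives
$$\mathbb E[L^\alpha]\le\mathbb E\big[P^\alpha\,\mathbb E[Q^\alpha\mid W']\big]\le e^{(\alpha-1)(\varepsilon_1+\varepsilon_2)}.$$
For $\alpha=1$, Jensen's inequality and $\mathbb E[Q\mid W']=\mathbb E[P]=1$ give
$$\mathbb E[L\ln L]\le\mathbb E[P\ln P]+\mathbb E\big[P\,\mathbb E[Q\ln Q\mid W']\big]\le\varepsilon_1+\varepsilon_2 .$$
For $\alpha=\infty$, we have $PQ\le e^{\varepsilon_1+\varepsilon_2}$ almost surely, and hence $L\le e^{\varepsilon_1+\varepsilon_2}$ almost surely. ∎
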